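\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Universal Fourier Neural Operators for von Mises plasticity\\ with linear kinematic hardening: all cycles of a periodic load,\\ but not all sampled load histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

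\begin{abstract}
\noindent In linear elasticity, one Fourier Neural Operator (FNO) solves the cell problem to a given accuracy for all microstructures of bounded contrast. Fatigue analysis calls for the same guarantee for plastic materials and for load histories of unlimited length, whereas the standard error bound grows with the length of the history. We study this question for small-strain von Mises plasticity with linear kinematic hardening. The answer depends on the loading.\\
For periodic loads whose rate has bounded variation, the solution approaches a stabilized cycle at the rate $t^{-1/6}$. The constant depends only on the cell and on bounds for the material parameters and the load, and the microstructure need only be measurable. As a consequence, one finite FNO, which computes finitely many cycles and then repeats the last one, is accurate for all these microstructures and at all times.\\
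Without periodicity, no guarantee of this kind is possible from samples of the load. For every time step we construct a three-dimensional microstructure of arbitrarily low contrast and two bounded smooth load histories which agree at all sampling times, but whose effective stresses end up a fixed distance apart. This distance does not depend on the time step. An arbitrarily small change of the yield stress has the same effect.
\end{abstract}

\section{Introduction}

\subsection{State of the art}

Solvers based on the fast Fourier transform (FFT) were designed from the start for inelastic composites~\cite{MS}. Learned surrogates for such materials include recurrent networks for the effective law~\cite{Mozaffar,Liu} and neural operators for the local fields, also under cyclic loading~\cite{Plasolver}. Approximation theory is further advanced in the linear case. Bhattacharya et al.~\cite{BKRST} showed that Fourier Neural Operators (FNOs)~\cite{Li} approximate the solution of the cell problem on compact sets of coefficients. Nguyen and Schneider~\cite{NS} removed the compactness assumption. By emulating the basic scheme of~\cite{MS}, they obtained one FNO which is accurate for \emph{all} elastic microstructures of bounded contrast. They name inelastic materials as a goal for further work.

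For plasticity with hardening and a fixed time horizon, their strategy combines with the classical theory~\cite{Moreau,HanReddy}. The difficulty lies in long histories. In the classical theory, an error $\eta$ in the load produces an error of at most $c\sqrt{\eta T}$ in the solution at time $T$. This bound is void for the large numbers of cycles met in fatigue. The question is whether errors really accumulate.

Two known facts suggest that they do not. For a single von Mises material point, the response is uniformly continuous in the load with respect to the supremum norm, whatever the length of the history~\cite{KP,Krejci}. Also, a periodically loaded body settles into a stabilized cycle. This goes back to the shakedown theory of Melan~\cite{Melan} and to Frederick--Armstrong~\cite{FA} and Halphen~\cite{Halphen}, see also Krej\v{c}\'{\i}~\cite{Krejci}. Finer convergence results are available for finite systems with polyhedral constraints~\cite{GMR,CGV}. We are not aware of a rate of stabilization for a continuum, let alone one that is uniform in the microstructure and covers loads at the shakedown limit. Nor are we aware of a result which decides whether the stability of a material point carries over to composites.

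\subsection{Contributions}

We settle both points for von Mises plasticity with linear kinematic hardening. The model is recalled in section~\ref{sec:setup}. A microstructure consists of measurable fields of stiffness $\C$, hardening modulus $H$ and yield radius $r$ on a periodic cell $Y$. For fixed positive bounds, $\mathcal{M}$ denotes the set of all microstructures with
\begin{equation}\label{eq:class}
\alpha_-\le \C\le\alpha_+,\qquad H_-\le H\le H_+,\qquad r_-\le r\le r_+\qquad\text{a.e. in }Y.
\end{equation}
We write $\mathcal{L}_V$ for the set of $1$-periodic Lipschitz macroscopic strains $\beps$ whose rate is bounded by $V$ and has total variation at most $V$ per period. For suitable $V$, this covers sinusoidal and piecewise linear cycles, proportional or not. The displacement fluctuation is denoted by $u$ and the plastic strain by $p$. In the first two theorems, $c$ depends only on $Y$, $V$ and the bounds~\eqref{eq:class}.

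\begin{thm}\label{thm:rate}
For every microstructure in $\mathcal{M}$, every load in $\mathcal{L}_V$ and every admissible initial state, there is a $1$-periodic solution $(u_\infty,p_\infty)$ such that
\begin{equation}\label{eq:rate}
\|u(t)-u_\infty(t)\|_{H^1}+\|p(t)-p_\infty(t)\|_{L^2}\le c\,(1+t)^{-1/6},\qquad t\ge0 .
\end{equation}
If two loads in $\mathcal{L}_V$ differ by at most $\eta\le1$, the solutions with the same microstructure and the same initial plastic strain differ by at most $c\,\eta^{1/8}$ in these norms, at all times.
\end{thm}

The convergence itself is classical. The new features are the rate and its uniformity, which lead to a universal FNO.

\begin{thm}\label{thm:FNO}
For every $\delta\in(0,1)$ there are integers $N$ and $K$ and an FNO with ReLU activation and at most $c\,\delta^{-14}\log(2/\delta)$ Fourier layers with the following property. Its input consists of a microstructure in $\mathcal{M}$ and the samples $\beps(i/K)$, $0\le i<K$, of a load in $\mathcal{L}_V$ with $\beps(0)=0$. Its output is a list of fields $(u_k,p_k)$, $0\le k<(N+1)K$. The solution with $p(0)=0$ satisfies
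\begin{equation}\label{eq:FNO}
\|u(t)-u_{k(t)}\|_{H^1}+\|p(t)-p_{k(t)}\|_{L^2}\le\delta\qquad\text{for all }t\ge0,
\end{equation}
where $k(t)=\lfloor Kt^*\rfloor$, with $t^*=t$ for $t<N$ and $t^*=N+t-\lfloor t\rfloor$ otherwise.
\end{thm}

Our third result shows that periodicity cannot be dropped. Let $Y=[0,1]^3$. Fix Lam\'e constants $\lambda_0,\mu>0$, a hardening modulus $H>0$, a yield radius $r_0>0$ and a number $0<\gamma_0\le\min\{1/2,\lambda_0/(2\mu)\}$. To a scalar field $g$ with $|g|\le\gamma_0$ we associate the isotropic microstructure with constant $\mu$, constant $H$ and
\begin{equation}\label{eq:g}
\lambda+2\mu=\frac{\lambda_0+2\mu}{1+g},\qquad r=r_0\sqrt{1+g^2}.
\end{equation}
Its contrast is as close to that of the homogeneous material as we wish. We write $\bar\sigma$ for the average stress.

\begin{thm}\label{thm:nogo}
There is a number $\delta_0>0$, depending only on $\lambda_0,\mu,H,r_0$ and $\gamma_0$, with the following property. For all $\tau,\eta,V>0$ there are a voxel microstructure of the form~\eqref{eq:g}, a time $T\in\tau\N$ and smooth loads $\beps,\beps'$ on $[0,T]$, which start at zero, are bounded by $r_0/\mu$, and have first and second derivatives bounded by $V$, such that the following holds for $p(0)=0$.
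\begin{enumerate}[(i)]
\item The two loads agree at all multiples of $\tau$ and differ by at most $\eta$ everywhere, but $|\bar\sigma(T)-\bar\sigma'(T)|\ge\delta_0$.
\item If the load $\beps'$ is kept and $r$ is replaced by $(1+\eta)r$, then $\bar\sigma'(T)$ changes by at least $\delta_0$.
\end{enumerate}
\end{thm}

Hence no map of the microstructure and of load samples with a fixed spacing predicts the average stress with an error below $\delta_0/2$ for all these microstructures and histories. This applies to FNOs of any size, recurrent or not. It applies equally to a classical solver with a fixed time step, even if space is resolved exactly. By (ii), knowing the whole load path does not help a surrogate whose output is uniformly continuous in the yield stress, uniformly over the histories. Note that the microstructure and the length $T$ depend on $\tau$, $\eta$ and $V$.

Theorem~\ref{thm:rate} rests on two observations. If two solutions hardly approach each other during a cycle, their difference is almost constant in time. By the curvature of the yield surface, an almost admissible constant shift of a periodic solution is close to an admissible one. These arguments and the FNO are the subject of section~\ref{sec:periodic}.

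For Theorem~\ref{thm:nogo}, we build in section~\ref{sec:amplifier} a composite in which a chosen group of phases can be relaxed by cycling the macroscopic strain in a suitable direction. A load history then executes a block Gauss--Seidel method in an order of our choice. Since the Eshelby--Green operator is unbounded on $L^\infty$, one such order multiplies a small residual stress by eight. Nesting this device amplifies an arbitrarily small signal to a fixed size.

\section{Homogenization in elastoplasticity}\label{sec:setup}

\subsection{Data and unknowns}

Let $Y\subset\mathbb{R}^d$, $d\ge2$, be a rectangular periodic cell. We denote by $\Sym_0(d)$ the trace-free symmetric tensors and by $|\cdot|$ the Frobenius norm. The mean over the cell is $\langle\cdot\rangle$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the corresponding $L^2$ product and norm. The stiffness $\C(x)$ is a self-adjoint map on $\Sym(d)$, while $H$ and $r$ are scalars.

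Given a load $\beps(t)\in\Sym(d)$, we seek a periodic mean-free $H^1$ field $u(t)$ and a plastic strain $p(t)\in L^2(Y;\Sym_0(d))$ with
\begin{gather}
\eps=\beps+\nabla^su,\qquad \sigma=\C:(\eps-p),\qquad \Div\sigma=0,\qquad \Sigma=\dev\sigma-Hp,\label{eq:elastic}\\
|\Sigma|\le r,\qquad \dot p:(\Sigma-\Theta)\ge0\quad\text{for all }\Theta\in\Sym_0(d)\text{ with }|\Theta|\le r .\label{eq:flow}
\end{gather}
A state is \emph{admissible} if $|\Sigma|\le r$ a.e. As in~\cite{NS}, the Eshelby--Green operator $\Gamma$ is the orthogonal projector onto the fields $\nabla^su$. It is a Fourier multiplier whose symbol $\hat\Gamma(\xi)$, $\xi\ne0$, projects orthogonally onto $\{a\otimes\xi+\xi\otimes a: a\in\mathbb{R}^d\}$. It is bounded on $L^s$ for $1<s<\infty$~\cite[Lemma~2.2]{NS}.

\subsection{The sweeping-process framework}

For given $(\beps,p)$, the linear problem~\eqref{eq:elastic} has a unique solution, and $\|u\|_{H^1}\le c(|\beps|+\|p\|)$. We may therefore write $\Sigma=B\beps-Ap$. Here $\|B\beps\|\le\alpha_+|\beps|$, and $A$ is the self-adjoint operator with
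\begin{equation}\label{eq:A}
(Ap,p)=\min_{\eps\in\operatorname{ran}\Gamma}\big\langle(\eps-p):\C:(\eps-p)+H|p|^2\big\rangle .
\end{equation}
In particular, $H_-\le A\le\alpha_++H_+$.

We will need this structure on other spaces as well. Let $\Omega$ be a measure space of mass at most one and $X=L^2(\Omega;\Sym_0(d))$. Let $A$ be self-adjoint on $X$ with $0<A_-\le A\le A_+$, and put $\|p\|_A^2=(Ap,p)$. For $0<r\le r_+$, let $\mathcal{K}=\{\Theta\in X:|\Theta|\le r\}$. The evolution with forcing $f$ reads
\begin{equation}\label{eq:sweep}
\Sigma=f-Ap\in\mathcal{K},\qquad(\dot p,\Sigma-\Theta)\ge0\quad\text{for a.e. }t\text{ and all }\Theta\in\mathcal{K}.
\end{equation}
This is Moreau's sweeping process in $(X,\|\cdot\|_A)$ for the moving set $A^{-1}(f-\mathcal{K})$. For Lipschitz $f$ and admissible $p(0)$, it has a unique Lipschitz solution, with $\|\dot p\|\le\operatorname{Lip}(f)/A_-$, and it is invariant under monotone changes of time~\cite{Moreau}.

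Let $p$ and $p'$ be Lipschitz solutions for bounded measurable forcings $f$ and $f'$, and put $q=p-p'$. Since $Aq=f-f'-(\Sigma-\Sigma')$, we have
\begin{equation}\label{eq:identity}
\frac{d}{dt}\frac12\|q\|_A^2+(\dot p,\Sigma-\Sigma')+(\dot p',\Sigma'-\Sigma)=(f-f',\dot q).
\end{equation}
The second and third terms are non-negative. Thus $\|q\|_A$ does not increase if $f=f'$. In general, we obtain the classical estimate
\begin{equation}\label{eq:finite}
\|q(t)\|_A^2\le\|q(0)\|_A^2+2t\,\sup\|f-f'\|\,\sup\|\dot q\| .
\end{equation}

\section{Fourier neural operators via the stabilized cycle}\label{sec:periodic}

\subsection{A uniform rate of stabilization}

The following result concerns the abstract problem~\eqref{eq:sweep}. It is proved in Appendix~\ref{apx:rate}.

\begin{prop}\label{prop:rate}
Let $f$ be $1$-periodic and Lipschitz, with
\[
\|\dot f\|\le F,\qquad\int_0^1\|\dot f(t+s)-\dot f(t)\|\,dt\le Fs\quad\text{for all }s>0 .
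\]
Then a $1$-periodic solution exists. If $p^0$ is any $1$-periodic solution and $p$ is any solution, there is a time-independent $z\in X$ such that $p^0+z$ is a solution and
\[
\|p(t)-p^0(t)-z\|\le c\,(1+t)^{-1/6}.
\]
The constant depends only on $A_\pm$, $r_+$ and $F$.
\end{prop}

\subsection{A neural time-stepping method}

Following~\cite[\S3.1]{NS}, an FNO is a finite composition of pointwise ReLU networks and Fourier multipliers acting on finitely many channels. The Fourier modes are not truncated. We only use $\Gamma$ and, for the output, the multiplier which recovers $u$ from $\nabla^su$.

An implicit Euler step for~\eqref{eq:elastic}--\eqref{eq:flow}, from a plastic strain $p^{\rm old}$ to a new load $\beps$, minimizes
\begin{equation}\label{eq:increment}
\tfrac12\big\langle(\eps-p):\C:(\eps-p)+H|p|^2\big\rangle+\big\langle r\,|p-p^{\rm old}|\big\rangle,\qquad\eps\in\beps+\operatorname{ran}\Gamma .
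\end{equation}
We solve it by the proximal gradient method with step size $s$, that is, by the simultaneous update
\begin{equation}\label{eq:iteration}
\begin{aligned}
\eps&\leftarrow\beps+\Gamma\big(\eps-s\,\C:(\eps-p)\big),\\
p&\leftarrow p^{\rm old}+\operatorname{shr}_{sr}\big(p-p^{\rm old}+s\,[\dev\C:(\eps-p)-Hp]\big),
\end{aligned}
\end{equation}
where $\operatorname{shr}_a(x)=(1-a/|x|)_+\,x$. One update costs one Fourier layer. Replacing the local operations by ReLU networks, in the spirit of~\cite{NS}, gives the following result for a finite horizon, see Appendix~\ref{apx:FNO}.

\begin{prop}\label{prop:finite}
Let $T\in\N$ and $\delta\in(0,1)$. There are an integer $K\le cT\delta^{-2}$ and an FNO with at most $cT^2\delta^{-2}\log(2T/\delta)$ Fourier layers with the following property. For every microstructure in $\mathcal{M}$ and every $V$-Lipschitz load with $\beps(0)=0$, it maps the microstructure and the samples $\beps(k/K)$, $0\le k<KT$, to fields $(u_k,p_k)$ such that the solution with $p(0)=0$ obeys
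\[
\|u(t)-u_{\lfloor Kt\rfloor}\|_{H^1}+\|p(t)-p_{\lfloor Kt\rfloor}\|\le\delta,\qquad0\le t<T .
\]
\end{prop}

\subsection{Establishing the results for periodic loads}

\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:FNO}]
The forcing $f=B\beps$ satisfies the assumptions of Proposition~\ref{prop:rate} with $F=\alpha_+V$. Since $u$ depends boundedly and linearly on $(\beps,p)$, estimate~\eqref{eq:rate} follows.

For an integer $N\ge1$, define $t^*\in[0,N+1)$ as in Theorem~\ref{thm:FNO}. Either $t=t^*$, or both times are at least $N$ and differ by an integer. Hence~\eqref{eq:rate} gives
\begin{equation}\label{eq:fold}
\|u(t)-u(t^*)\|_{H^1}+\|p(t)-p(t^*)\|\le cN^{-1/6}\qquad\text{for all }t\ge0 .
\end{equation}
For two loads at distance $\eta$, we apply~\eqref{eq:fold} to both solutions and~\eqref{eq:finite} at the time $t^*$. The solutions differ by at most $c(N^{-1/6}+\sqrt{\eta N})$. The choice $N=\lceil\eta^{-3/4}\rceil$ completes the proof of Theorem~\ref{thm:rate}.

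For Theorem~\ref{thm:FNO}, choose $N\le c\,\delta^{-6}$ such that the right-hand side of~\eqref{eq:fold} is at most $\delta/2$. Then apply Proposition~\ref{prop:finite} with $T=N+1$ and accuracy $\delta/2$, and use the $K$ samples in every cycle.
\end{proof}

\section{Construction of an amplifying microstructure}\label{sec:amplifier}

In this section, $d=3$ and the materials are of the form~\eqref{eq:g}. We put $\beta=2\mu+H$. Taking $\eps=0$ in~\eqref{eq:A} shows that $H\le A\le\beta$.

\subsection{Hierarchical laminates}

We first work with infinitely separated scales. Let $\Omega=\{\pm1\}^\nu$ carry the uniform probability. To the $l$-th coordinate we attach a lamination direction $n_l\in\{e_1,e_2\}$. Let $\E_l$ be the conditional expectation given the first $l$ coordinates. Then
\begin{equation}\label{eq:Gammainf}
\Gamma^\infty=\sum_{l=1}^\nu\hat\Gamma(n_l)\,(\E_l-\E_{l-1})
\end{equation}
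is an orthogonal projector. The \emph{laminate problem} is~\eqref{eq:elastic}--\eqref{eq:flow} on $\Omega$, with compatibility and equilibrium read as $\eps\in\beps+\operatorname{ran}\Gamma^\infty$ and $\Gamma^\infty\sigma=0$. It is a finite-dimensional instance of~\eqref{eq:sweep}, with $\Gamma^\infty$ in place of $\Gamma$ in~\eqref{eq:A}.

Let $\chi$ be the $1$-periodic function which equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For $m\in\N$, a function $\varphi$ on $\Omega$ becomes the voxel image
\[
\iota_m\varphi(x)=\varphi\big(\chi(2^{m}n_1\cdot x),\chi(2^{2m}n_2\cdot x),\dots,\chi(2^{\nu m}n_\nu\cdot x)\big),\qquad x\in[0,1]^3 .
\]
The next lemma uses the standard passage from martingale transforms to Fourier multipliers~\cite{Bourgain,GMS}. It is proved in Appendix~\ref{apx:transfer}.

\begin{lem}\label{lem:transfer}
Fix a field $g$ on $\Omega$ and a Lipschitz load on $[0,T]$ with $\beps(0)=0$. Let $p$ solve the laminate problem and let $p_m$ solve the cell problem for the field $\iota_mg$, both starting from zero. Then $\sup_{t\le T}\|p_m(t)-\iota_mp(t)\|\to0$ as $m\to\infty$. The same holds if $r$ is multiplied by a constant in both problems.
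\end{lem}

\subsection{The microstructure and its elementary loads}

Fix the integers $n=\lceil32(\mu+H)/\mu\rceil$ and $Q=4^n$, and a number $J\ge2$ of levels. From coarse to fine, the coordinates of $\Omega$ are
\[
y^1,\ z_1,\ y^2,\ z_2,\ \dots,\ y^{J-1},\ z_{J-1},\ w .
\]
Each \emph{label} $y^j\in\{\pm1\}^{2n}$ consists of $2n$ coordinates with the directions $e_1,e_2,\dots,e_1,e_2$. Each $z_j$ has the direction $e_2$, and $w$ has the direction $e_1$. For $1\le j\le J$, let
\[
U_j=\{z_1=\dots=z_{j-1}=1\},\qquad L_j=U_j\setminus U_{j+1},
\]
where $U_j=\emptyset$ for $j>J$. The \emph{levels} $L_j$ partition $\Omega=U_1$, and $L_j$ has probability at least $2^{-j}$.

A \emph{group} of level $j$ is the part of $L_j$ on which $y^{j-1}$ and $y^j$ take given values. The labels $y^0$ and $y^J$ are void. Each level has at most $Q^2$ groups, however large $j$ is. On the $i$-th group $G$ of level $j$, $1\le i\le Q^2$, we set
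\begin{equation}\label{eq:values}
g=w\,\gamma_G,\qquad\gamma_G=\gamma_0\,2^{-j}\,(1+i/Q^2).
\end{equation}
The two values of $g$ on a group of level $j$ are at distance at least $\gamma_02^{-j}Q^{-2}$ from its values on every other group.

We use the orthonormal deviatoric tensors
\[
D=\sqrt{3/2}\,\dev(e_1\otimes e_1),\qquad E=(e_1\otimes e_3+e_3\otimes e_1)/\sqrt2 .
\]
As $\mu$ is constant, $BD=2\mu D$ and $BE=2\mu E$. For $\beps=\Id$ and $p=0$, the strain is $\Id+3g\,e_1\otimes e_1$. Indeed, this field is compatible. Since $\lambda(1+g)=\lambda_0-2\mu g$, its stress is $(3\lambda_0+2\mu)\Id-6\mu g(\Id-e_1\otimes e_1)$, which is annihilated by $\Gamma^\infty$. Hence $B\,\Id=2\sqrt6\,\mu gD$. The loads
\begin{equation}\label{eq:address}
\ell(\gamma)=\frac{r_0}{2\mu\sqrt{1+\gamma^2}}\Big(D+\frac{\gamma}{\sqrt6}\,\Id\Big)
\qquad\text{thus satisfy}\qquad
B\ell(\gamma)=r\cos(\arctan g-\arctan\gamma)\,D .
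\end{equation}
So $\ell(\gamma)$ brings exactly the points with $g=\gamma$ to the yield surface. For $|\gamma|\le\frac12$ we have $|\ell(\gamma)|\le r_0/(2\mu)$ and
\begin{equation}\label{eq:margin}
|B\ell(\gamma)|\le r-\tfrac{1}{20}\,r_0\,|g-\gamma|^2,
\end{equation}
because the modulus of the angle in~\eqref{eq:address} lies between $|g-\gamma|/2$ and $\pi/2$, where $1-\cos x\ge x^2/5$.

The signal at level $j$ will have the amplitude
\begin{equation}\label{eq:amplitudes}
a_j=8^{-j}a_0,\qquad a_0=\frac{r_0\gamma_0^2}{80\,Q^4\,\big(1+10\,Q^{3/2}\sqrt{\beta/H}\big)} .
\end{equation}
These numbers do not depend on $J$.

Let $I$ be a union of groups and $|b|\le a_J$. The \emph{loop} $\Lambda(I,b)$ is the following closed polygonal load path. For every value $\gamma$ of $g$ on $I$ and for both signs, it runs along
\begin{equation}\label{eq:loop}
0\ \longrightarrow\ \pm\Big(1-\frac{a_J}{r_0}\Big)\ell(\gamma)\ \longrightarrow\ \pm\ell(\gamma)+\frac{b}{2\mu}E
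\end{equation}
and returns to $0$ the same way. The second segment, traversed back and forth, is called a \emph{spike}. This segment has length at most $a_J/\mu$. A \emph{program} is a finite concatenation of loops.

We call $-Ap$, the value of $\Sigma$ at zero load, the \emph{residual} of the state $p$. The \emph{$I$-evolution} is the evolution in which $p$ is frozen outside $I$ and~\eqref{eq:flow} is imposed on $I$ only. It is an instance of~\eqref{eq:sweep} on $I$, with the operator $\one_IA\one_I$.

\begin{lem}\label{lem:loop}
Start the $I$-evolution from a state $p$ which is admissible on $I$ at zero load, and repeat the loop $\Lambda(I,b)$. The solution converges to the state $p'$ which agrees with $p$ outside $I$ and has the residual $-bE$ on $I$. Its distance to $p'$ in $\|\cdot\|_A$ does not increase.
\end{lem}
\begin{proof}
The state $p'$ is admissible on $I$ at each vertex in~\eqref{eq:loop}, and by convexity along the whole loop. It is therefore a stationary solution, which gives the last claim. By Proposition~\ref{prop:rate}, the evolution converges to a stationary solution. Let $R$ be its residual. At a point of $I$ with $g=\gamma$, admissibility at the tips of the two spikes for $\gamma$ gives $|R+bE\pm rD|\le r$. This forces $R=-bE$.
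\end{proof}

\subsection{The strategy for establishing the instability}

By Lemma~\ref{lem:loop}, loops can set the residual on a chosen group, but only to a value of size $a_J$. The following result shows that much larger residuals can be built up.

\begin{prop}\label{prop:amplify}
Programs steer the laminate problem from $p=0$ arbitrarily close to the state with the residual $a_1\one_{L_1}E$.
\end{prop}

The details are in Appendix~\ref{apx:amplify}. The idea is the following. Suppose that every residual pattern of amplitude $a_{j+1}$ which depends on the label $y^j$ can be written on $L_{j+1}$. For a well-chosen pattern, the contributions of $n$ length scales add up at one value of $y^j$ and produce a stress of size $8a_{j+1}$ there. We relax a group of level $j$ with this label and then erase the pattern. The group retains a residual of size $a_j$. Visiting the groups in turn, we can write any pattern of amplitude $a_j$ on $L_j$. The other groups remain elastic because the amplitudes decay faster in $j$ than the margins~\eqref{eq:margin}. The mechanism is related to the divergence of chaotic relaxation~\cite{CM}, which is also governed by the absolute values of the matrix entries.

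\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Since $\hat\Gamma(e_1)E=E$ and $\hat\Gamma(e_2)E=0$, the strain caused by $p=\varphi E$ at zero load is $(P\varphi)E$, where $P=\sum_{n_l=e_1}(\E_l-\E_{l-1})$. Thus
\begin{equation}\label{eq:signal}
A(\varphi E)=(\beta\varphi-2\mu P\varphi)\,E .
\end{equation}
The state in Proposition~\ref{prop:amplify} therefore satisfies $\langle p\rangle:E=-a_1/(2\beta)$. At zero load we have $\bar\sigma:E=-2\mu\langle p\rangle:E$, both for the laminate and on the cell. We put
\[
\delta_0=\frac{\mu a_1}{2\beta}.
\]
For every $J$, there is then a program after which $\bar\sigma:E\ge\frac32\delta_0$ in the laminate.

If the spikes are deleted from this program, then $|B\beps|\le r$ throughout. So $p\equiv0$, and the final stress vanishes. The same is true if the spikes are kept and $r$ is replaced by $(1+\eta)r$, provided that $a_J\le\eta r_0$.

We parametrize the program smoothly, coming to rest at each vertex. Each ordinary segment takes a large multiple of $\tau$, and each spike takes the time $\tau$. This defines $\beps'$. The load $\beps$ is the same, except that it pauses during the spikes. Both are bounded by $r_0/\mu$ and agree at the multiples of $\tau$. They differ by at most $a_J/\mu$. During a spike, the first two derivatives of $\beps'$ are of the orders $a_J/(\mu\tau)$ and $a_J/(\mu\tau^2)$. All requirements on the loads thus hold for large $J$.

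Finally, we apply Lemma~\ref{lem:transfer} to the three evolutions. For large $m$, each final value of $\bar\sigma:E$ changes by at most $\delta_0/4$. The microstructure given by $\iota_mg$ has the properties (i) and (ii).
\end{proof}

\section{Conclusions}

For von Mises plasticity with linear kinematic hardening, the universality found in~\cite{NS} extends to any number of cycles of a load in $\mathcal{L}_V$. It does not extend to general sampled histories of bounded amplitude. The obstruction lies in the mechanical problem and is not a matter of network architecture. We close with some remarks.
\begin{enumerate}
\item Proposition~\ref{prop:rate} uses only the bounds on $A$ and the shape of the yield surface. It applies as well to a loaded component with the same material law, and to spatial discretizations of the form~\eqref{eq:sweep} with constants independent of the mesh.
\item We do not know the best exponent in~\eqref{eq:rate}. It is at most $1/2$. Consider a homogeneous isotropic material in a deviatoric plane, scaled so that $\Sigma=f-p$ and $r=1$. Let $f$ move back and forth between $(\pm1,0)$, starting at $0$, and let $p=(x,y)$ start at $(0,\frac12)$. The only stationary solution is $p=0$. Flow requires $|f_1-x|=\sqrt{1-y^2}$, so $x$ travels a distance $O(y^2)$ per cycle, while $|\dot y|\le2|y||\dot x|$. Hence $y$ loses $O(y^3)$ per cycle and decays no faster than $t^{-1/2}$.
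\item Theorem~\ref{thm:FNO} is an approximation result. We did not optimize the number of layers, estimate the size of the local networks, or address training.
\item Theorem~\ref{thm:nogo} concerns guarantees that are uniform in the microstructure. It leaves open whether a single fixed composite can be unstable in this sense. It also does not exclude a recurrent model in exact arithmetic which receives the exact material data and the exact load path. Isotropic hardening and viscosity are not covered by our results.
\end{enumerate}

\appendix

\section{Arguments for the rate of stabilization}\label{apx:rate}

This appendix proves Proposition~\ref{prop:rate}. Constants depend only on $A_\pm$, $r_+$ and $F$. For a solution $p$ and $0<s\le1$, the flow rule gives
\[
b_s(t):=\big(\dot p(t),\Sigma(t)-\Sigma(t+s)\big)\ge0 .
\]
We bound this quantity by comparing the solution with its own translate. Similar comparisons are used to prove fractional regularity of stress rates~\cite{FS}.

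\begin{lem}\label{lem:lag}
For all $t_0\ge0$, we have $\int_{t_0}^{t_0+2}b_s\,dt\le c\,s^2$.
\end{lem}
\begin{proof}
Apply~\eqref{eq:identity} with $p'=p(\cdot+s)$ and $f'=f(\cdot+s)$, and integrate by parts:
\[
\int_{t_0}^{t_0+2}b_s\,dt\le\frac12\|q(t_0)\|_A^2+\Big[(f-f',q)\Big]_{t_0}^{t_0+2}-\int_{t_0}^{t_0+2}(\dot f-\dot f',q)\,dt .
\]
Each of $\|q\|$, $\|f-f'\|$ and $\int_{t_0}^{t_0+2}\|\dot f-\dot f'\|\,dt$ is at most $cs$.
\end{proof}

\begin{lem}\label{lem:osc}
Let $p$ and $p'$ be solutions for the same forcing $f$, and let $q=p-p'$. Put
\[
\Delta=\|q(t_0)\|_A^2-\|q(t_0+2)\|_A^2,\qquad v=\sup_{t_0\le t\le t_0+1}|Aq(t)-Aq(t_0)|,
\]
where the supremum is taken pointwise on $\Omega$. Then $\|v\|\le c\,\Delta^{1/4}$.
\end{lem}
\begin{proof}
We may take $t_0=0$. Since $Aq\in H^1((0,2);X)$, it is an $H^1$ function of time at almost every point of $\Omega$. Thus $v$ is well defined, and $\|v\|\le c$. We may therefore assume $\Delta\le1$.

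We have $Aq=\Sigma'-\Sigma$. Test the flow rule for $p$ at time $t$ with $\Sigma'(t+s)$, and the one for $p'$ with $\Sigma(t+s)$. This gives
\[
\big(\dot q(t),Aq(t+s)\big)=\big(\dot p(t),\Sigma'(t+s)-\Sigma(t+s)\big)+\big(\dot p'(t),\Sigma(t+s)-\Sigma'(t+s)\big)\le b_s(t)+b_s'(t),
\]
where $b_s'$ belongs to $p'$. The function $a=-(\dot q,Aq)$ is non-negative and has the integral $\Delta/2$ over $[0,2]$. For $h=1/m$ with $m\in\N$, we obtain
\begin{align*}
\tfrac12\|q(t+h)-q(t)\|_A^2&=\int_0^h\big(\dot q(t+s),Aq(t+h)-Aq(t+s)\big)\,ds\\
&\le\int_0^h\big(a+b_{h-s}+b'_{h-s}\big)(t+s)\,ds .
\end{align*}
We integrate over $t\in[0,1]$ and use Lemma~\ref{lem:lag}:
\[
\int_0^1\|q(t+h)-q(t)\|_A^2\,dt\le h\,(\Delta+ch^2).
\]
Hence there is an offset $\theta\in[0,h]$ such that the times $\theta_i=\theta+ih$ satisfy
\[
\sum_{i=0}^{m-1}\|q(\theta_{i+1})-q(\theta_i)\|_A^2\le\Delta+ch^2 .
\]
Every $t\in[0,1]$ is within $h$ of one of the times $\theta_0,\dots,\theta_m\in[0,2]$. Therefore, pointwise on $\Omega$,
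\[
v\le\sum_{i=0}^{m-1}|Aq(\theta_{i+1})-Aq(\theta_i)|+2\sqrt h\,\Big(\int_0^2|A\dot q|^2\,dt\Big)^{1/2}.
\]
It follows that $\|v\|\le c\sqrt{\Delta/h+h}$. Take $m=\lceil\Delta^{-1/2}\rceil$, or let $m\to\infty$ if $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
\emph{Periodic solutions.} The map $p(0)\mapsto p(1)$ is non-expansive in $\|\cdot\|_A$ on the bounded closed convex set $A^{-1}(f(0)-\mathcal{K})$. By Browder's theorem~\cite{Browder}, it has a fixed point. Let $p^0$ be any periodic solution, and let
\[
\mathcal{Z}=\{z\in X:\ \Sigma^0(t)-Az\in\mathcal{K}\text{ for all }t\}.
\]
This set is closed and convex, and it contains $0$. For $z\in\mathcal{Z}$, the flow rule gives $(\dot p^0,Az)\ge0$. This function has mean zero over a period, so it vanishes a.e. Hence $p^0+z$ is a solution. Consequently, the $\|\cdot\|_A$-distance $e(t)$ from $p(t)-p^0(t)$ to $\mathcal{Z}$ does not increase. Also, $e(0)\le c$ because $|\Sigma-\Sigma^0|\le2r_+$.

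\emph{An error bound.} Fix $t_0$, and let $z\in\mathcal{Z}$ attain the distance $e(t_0)$. We apply Lemma~\ref{lem:osc} to $p$ and $p'=p^0+z$. Then
\begin{equation}\label{eq:decrease}
\Delta\le e(t_0)^2-e(t_0+2)^2 .
\end{equation}
Put $S=-Aq(t_0)$. For $t_0\le t\le t_0+1$, we have $\Sigma'(t)+S=\Sigma(t)+Aq(t)-Aq(t_0)$. Since $v\le4r$, this implies
\[
|\Sigma'(t)+S|^2\le(r+v)^2\le r^2+6rv .
\]
Define the time-independent field $\vartheta=\min\{1,6rv/|S|^2\}$, with $\vartheta=1$ where $S=0$. Then
\begin{align*}
|\Sigma'(t)+(1-\vartheta)S|^2&=\vartheta|\Sigma'(t)|^2+(1-\vartheta)|\Sigma'(t)+S|^2-\vartheta(1-\vartheta)|S|^2\\
&\le r^2+(1-\vartheta)\big(6rv-\vartheta|S|^2\big)=r^2 .
\end{align*}
By periodicity, this holds for all $t$. Thus $\tilde z=z-A^{-1}((1-\vartheta)S)$ belongs to $\mathcal{Z}$. Moreover, $p(t_0)-p^0(t_0)-\tilde z=-A^{-1}(\vartheta S)$ and $|\vartheta S|^2\le6rv$. Therefore
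\begin{equation}\label{eq:errorbound}
e(t_0)^2\le c\,\|v\|_{L^1}\le c\,\Delta^{1/4}.
\end{equation}

\emph{The rate.} We conclude by the usual argument for Fej\'er monotone sequences with a H\"older error bound, cf.~\cite{BLT}. By~\eqref{eq:decrease} and~\eqref{eq:errorbound}, the numbers $x_i=e(2i)^2$ satisfy $x_i^4\le c\,(x_i-x_{i+1})$. As long as they are positive, convexity gives
\[
x_{i+1}^{-3}-x_i^{-3}\ge3\,x_i^{-4}(x_i-x_{i+1})\ge3/c .
\]
Hence $e(t)\le c(1+t)^{-1/6}$. From any time $t$ onwards, $p-p^0$ stays within $e(t)$ of the point of $\mathcal{Z}$ that is nearest at time $t$. It therefore converges to some $z\in\mathcal{Z}$, and $\|p(t)-p^0(t)-z\|_A\le2e(t)$.
\end{proof}

\section{Arguments for the neural time-stepping method}\label{apx:FNO}

We prove Proposition~\ref{prop:finite} by bounding three errors.

\emph{Time discretization.} Let $\tau=1/K$, and let $p^k$ be the exact implicit Euler iterates with $p^0=0$. The optimality conditions for~\eqref{eq:increment} read
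\[
\Sigma^k=f(k\tau)-Ap^k\in\mathcal{K},\qquad(p^k-p^{k-1},\Sigma^k-\Theta)\ge0\quad\text{for all }\Theta\in\mathcal{K}.
\]
The choice $\Theta=\Sigma^{k-1}$ gives $\|p^k-p^{k-1}\|\le c\tau$. The piecewise linear interpolant $\hat p$ solves~\eqref{eq:sweep} for the forcing which equals $\Sigma^k+A\hat p(t)$ on the $k$-th time interval. This forcing is within $c\tau$ of $f$. By~\eqref{eq:finite}, $\|p-\hat p\|\le c\sqrt{\tau T}$ on $[0,T]$. Rounding $t$ down to the grid adds $c\tau$. A number $K\le cT\delta^{-2}$ thus makes the error in $(u,p)$ at most $\delta/3$.

\emph{Iteration.} The Hessian of the quadratic term in~\eqref{eq:increment} lies between two positive constants $c_1$ and $c_2$, which depend only on the bounds~\eqref{eq:class}. For $s=1/c_2$, the gradient step is an $L^2$-contraction with the factor $1-c_1/c_2$. The projection and the shrinkage in~\eqref{eq:iteration} are non-expansive. So the iteration converges to the minimizer with this factor. The minimizer has norm at most $cT$, whatever $p^{\rm old}$ is, because $|\Sigma|\le r$ and $|\beps|\le VT$.

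The exact step maps $p^{\rm old}$ to its $\|\cdot\|_A$-projection onto $A^{-1}(f-\mathcal{K})$. The errors of successive steps thus at most add up. Starting each step from zero, $c\log(2T/\delta)$ iterations per step give a total error of at most $\delta/3$. This yields the stated number of Fourier layers.

\emph{Local networks.} We now have a fixed finite composition of two kinds of maps, followed by the output multiplier. The first kind applies $\Gamma$ to some channels. The second kind acts pointwise, $v\mapsto\Phi(\pi,v)$. Here $\pi$ collects the material parameters and the load samples; it ranges over a compact set and is carried along unchanged. Each $\Phi$ is continuous, and Lipschitz in $v$ uniformly in $\pi$. Since $\Gamma$ is bounded on $L^4$, all intermediate fields are bounded in $L^4$, uniformly in the input.

Clipping each component of $v$ to $[-M,M]$ is a ReLU network. On the resulting compact set, $\Phi$ can be approximated by a ReLU network to any accuracy $\zeta$~\cite{Leshno}. The composition $\tilde\Phi$ of the two networks satisfies
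\[
|\tilde\Phi(\pi,v)-\Phi(\pi,v)|\le\zeta+\operatorname{Lip}(\Phi)\,|v|^2/M .
\]
Its $L^2$ error is therefore as small as we wish on a bounded subset of $L^4$.

We replace the maps $\Phi$ one at a time, from the last to the first. At each stage, the maps before $\Phi$ are still exact, so its input is bounded in $L^4$. The maps after it are already fixed and are Lipschitz from $L^2$ to the output space. Hence $\zeta$ and $M$ can be chosen so that all replacements together change the output by at most $\delta/3$. \qed

\section{From laminates to voxel images}\label{apx:transfer}

We prove Lemma~\ref{lem:transfer}. The functions $\chi(2^{lm}n_l\cdot x)$ encode distinct binary digits of the coordinates of $x$, so they are independent. Thus $\iota_m$ preserves means and norms, and it commutes with pointwise operations. We claim that
\begin{equation}\label{eq:intertwine}
\Gamma\iota_m-\iota_m\Gamma^\infty\to0\qquad\text{in the operator norm.}
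\end{equation}
The domain is finite-dimensional, and both terms vanish on constants. So it suffices to consider a constant tensor times a product of coordinates. If $l$ is the last coordinate in this product, $\Gamma^\infty$ acts on it as $\hat\Gamma(n_l)$. Approximate $\chi$ in $L^{2\nu}$ by a mean-free trigonometric polynomial. By H\"older's inequality, this changes the product by little in $L^2$, uniformly in $m$. Every frequency of the new product has the form $k2^{lm}n_l+O(2^{(l-1)m})$ with an integer $k\ne0$. On these frequencies, $\hat\Gamma$ converges to $\hat\Gamma(n_l)$. This proves~\eqref{eq:intertwine}.

Let $(\eps,\sigma)$ be the laminate fields at time $t$. Let $(\eps',\sigma')$ solve~\eqref{eq:elastic} on the cell for the data $(\beps(t),\iota_mp(t))$. The differences $\delta\eps=\eps'-\iota_m\eps$ and $\delta\sigma=\sigma'-\iota_m\sigma$ satisfy $\delta\sigma=\C:\delta\eps$. By~\eqref{eq:intertwine}, both $(\Id-\Gamma)\delta\eps$ and $\Gamma\delta\sigma$ tend to zero, uniformly in $t\le T$. Our restriction on $\gamma_0$ ensures $\lambda\ge0$, so
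\[
2\mu\|\delta\eps\|^2\le(\delta\eps,\delta\sigma)=(\delta\eps,\Gamma\delta\sigma)+\big((\Id-\Gamma)\delta\eps,\delta\sigma\big)\le o(1)\,\|\delta\eps\| .
\]
Hence $\delta\sigma\to0$ uniformly in $t$. The field $\iota_mp$ solves~\eqref{eq:sweep} on the cell for the forcing $B\beps-\dev\delta\sigma$, and~\eqref{eq:finite} gives the claim. The specific form of $r$ played no role. \qed

\section{Detailed arguments for the amplification}\label{apx:amplify}

We prove Proposition~\ref{prop:amplify} by a descending induction over the levels. At level $j$ we consider the $U_j$-evolution with $p=0$ outside $U_j$. Its operator is $A_j=\one_{U_j}A\one_{U_j}$. We put $\rho_j=a_j/\sqrt H$.

\subsection{Groups that are not addressed remain elastic}

Let $X_j$ be the space of fields which vanish outside $U_j$ and which, on each level $L_i$ with $i\ge j$, depend only on $y^{j-1},\dots,y^i$ and $w$. Note that $X_{j+1}\subset X_j$.

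\begin{lem}\label{lem:symmetry}
The operator $A_j$ maps $X_j$ to itself. If $I\subset U_j$ is a union of groups, then under any program an $I$-evolution which starts in $X_j$ stays in $X_j$.
\end{lem}
\begin{proof}
We first show that $A_j$ does not change if $g$ is set to zero outside $U_j$. This is an instance of Hill's formula for phases with equal shear moduli~\cite{Hill}. In~\eqref{eq:A}, write
\[
\eps=\eps_0+\tfrac12w\,(\xi\otimes e_1+e_1\otimes\xi),
\]
where $\eps_0$ does not depend on $w$, and the vector $\xi$ is an arbitrary function of the other coordinates. Outside $U_j$ we have $p=0$. There, the average of $\eps:\C:\eps$ over $w$ equals
\[
\operatorname{avg}_w\big[(\lambda+2\mu)(\tr\eps_0+w\xi_1)^2\big]+2\mu\big(|\eps_0|^2-(\tr\eps_0)^2\big)+\mu(\xi_2^2+\xi_3^2).
\]
Its minimum over $\xi$ involves $\lambda$ only through the harmonic mean of $\lambda+2\mu$ over $w$. By~\eqref{eq:g} and~\eqref{eq:values}, this mean is $\lambda_0+2\mu$, as it is for $g=0$.

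So let $g=0$ outside $U_j$. Consider two kinds of bijections of $\Omega$. The first flips one entry of $y^1,\dots,y^{j-2}$. The second acts on a single level $L_i$, $j\le i<J$, and there flips one coordinate that comes after $z_i$ and before $w$. These maps commute with all $\E_l$, and hence with $\Gamma^\infty$. They preserve $g$ and every group in $U_j$. The space $X_j$ consists of the invariant fields supported in $U_j$, so $A_j$ preserves it. The forcing of a loop is a pointwise function of $g$ by~\eqref{eq:address}. The second claim thus follows from uniqueness.
\end{proof}

\begin{lem}\label{lem:elastic}
Let $I$ be a union of groups with $U_{j+2}\subset I\subset U_j$. Consider a program made of loops $\Lambda(I',b)$ with $I'\subset I$. If the $I$-evolution starts in $X_j$ and satisfies $\|p\|_A\le5\rho_j$ throughout, then it coincides with the $U_j$-evolution.
\end{lem}
\begin{proof}
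By uniqueness, it suffices to check the yield condition on $U_j\setminus I\subset L_j\cup L_{j+1}$. There, a field in $X_j$ is constant on sets of probability at least $2^{-j-2}Q^{-3}$. By Lemma~\ref{lem:symmetry},
\[
|A_jp|\le2^{j/2+1}Q^{3/2}\,\|A_jp\|\le10\,Q^{3/2}\sqrt{\beta/H}\;2^{j/2}a_j\le10\,Q^{3/2}\sqrt{\beta/H}\;4^{-j}a_0 .
\]
On $U_j\setminus I$, the field $g$ is at distance at least $\gamma_02^{-j-1}Q^{-2}$ from its values on $I$. By~\eqref{eq:margin} and convexity, along the program we have
\[
|B\beps|\le r-\frac{r_0\gamma_0^2}{80\,Q^4}\,4^{-j}+a_J\qquad\text{on }U_j\setminus I .
\]
Since $a_J\le4^{-j}a_0$, the choice~\eqref{eq:amplitudes} gives $|B\beps-A_jp|\le r$.
\end{proof}

\subsection{Focusing a residual pattern on one group}

\begin{lem}\label{lem:focus}
Let $G$ be a group of level $j<J$, and let $|\theta|\le a_j$. There are a function $s'$ of the label $y^j$ with $|s'|\le a_{j+1}$ and a state $q\in X_{j+1}$ whose residual equals $s'\one_{L_{j+1}}E$ on $U_{j+1}$ and $-\theta E$ on $G$.
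\end{lem}
\begin{proof}
Let $y_*$ be the value of $y^j$ on $G$. Define $s_*(y_*)=0$. For $y\ne y_*$, let $s_*(y)=-\frac12$ if the first entry in which $y$ and $y_*$ differ has an odd index, and $s_*(y)=1$ otherwise.

Let $m_l$ be the mean of $s_*$ over the labels which agree with $y_*$ in the first $l$ entries. A descending induction from $m_{2n}=0$ gives $m_l=\frac12$ for odd $l$ and $m_l=0$ for even $l$. So $s_*$ has mean zero. The entries with odd index have the direction $e_1$, and thus
\[
(Ps_*)(y_*)=\sum_{l\text{ odd}}(m_l-m_{l-1})=n/2 .
\]

Let $\omega\ge\frac14$ be the conditional probability of $L_{j+1}$ given $U_j$. We put
\[
\kappa=\frac{2\mu\omega}{\mu+H},\qquad s'=\frac{2\theta}{\kappa n}\,s_*,\qquad\psi=Ps' .
\]
By the choice of $n$, we have $\kappa n\ge16$, so $|s'|\le a_j/8=a_{j+1}$. Also, $\kappa\psi=\theta$ on $G$. Define $q=\varphi E$ by
\[
\beta\varphi=-s'\one_{L_{j+1}}-\kappa\psi\one_{U_{j+1}} .
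\]
Only the coordinates in $y^j$ contribute to $P\varphi$. Indeed, the earlier differences $\E_l-\E_{l-1}$ vanish on $\varphi$ because $s'$ and $\psi$ have mean zero, and $\varphi$ does not depend on any later coordinate with the direction $e_1$. As $U_{j+1}$ fills half of $U_j$ and $P\psi=\psi$, we get
\[
2\mu P\varphi=-\frac{2\mu}{\beta}\Big(\omega+\frac\kappa2\Big)\psi\one_{U_j}=-\kappa\psi\one_{U_j}.
\]
By~\eqref{eq:signal}, the residual of $q$ is $(s'\one_{L_{j+1}}-\kappa\psi\one_{L_j})E$.
\end{proof}

\subsection{The induction}

Let $p,p'\in X_j$, where $p$ is admissible on $U_j$ at zero load. We write $p\leadsto_jp'$ if the following holds for every $\zeta>0$. There is a program of loops $\Lambda(I,b)$ with $I\subset U_j$ under which the $U_j$-evolution from $p$ ends within $\zeta$ of $p'$ and stays in the ball of radius $4\rho_j+\zeta$ about zero. Distances refer to $\|\cdot\|_A$. In this case, $p'$ is admissible as well. The relation is closed under limits in $p'$. It is transitive because the evolution is non-expansive.

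For a union of groups $I\subset U_j$ and $\hat p\in X_j$, let $\Pi(I,\hat p)\,p$ be the state which agrees with $p$ outside $I$ and has the same residual as $\hat p$ on $I$. The map $\Pi(I,\hat p)$ preserves $X_j$. It is the $\|\cdot\|_A$-orthogonal projection onto an affine subspace through $\hat p$. By the theorem of von Neumann and Halperin~\cite{Halperin}, cyclic products of orthogonal projections converge to the projection onto the intersection. So cycling through $\Pi(I_1,\hat p),\dots,\Pi(I_k,\hat p)$ converges to $\Pi(I_1\cup\dots\cup I_k,\hat p)$, and the distance to $\hat p$ never increases.

Unbiased loops realize some of these projections. For admissible $p\in X_j$, we claim that
\begin{equation}\label{eq:relax}
p\leadsto_j\Pi(I,0)\,p\qquad\text{if }U_{j+2}\subset I\subset U_j\text{ and }\|p\|_A\le4\rho_j .
\end{equation}
Indeed, repeat the loop $\Lambda(I,0)$. By Lemma~\ref{lem:loop}, the $I$-evolution $p(t)$ approaches $p'=\Pi(I,0)p$ monotonically. The difference $p(t)-p'$ is supported in $I$, so it is $A$-orthogonal to $p'$. Hence $\|p(t)\|_A$ does not increase, and Lemma~\ref{lem:elastic} applies.

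\begin{lem}\label{lem:induction}
Let $1\le j\le J$, and let $s$ be a function of $y^{j-1}$ with $|s|\le a_j$. Let $p^*\in X_j$ be given by $-A_jp^*=s\one_{L_j}E$. Then $0\leadsto_jp^*$.
\end{lem}

For $j=1$ and $s=a_1$, this is Proposition~\ref{prop:amplify}.

\begin{proof}
We have $\|p^*\|_A\le\rho_j$. Starting from $0$, cycle through the projections $\Pi(G\cup U_{j+1},p^*)$, where $G$ runs over the groups of level $j$. The iterates stay within $\rho_j$ of $p^*$ and converge to $p^*$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
p\leadsto_jp^+:=\Pi(G\cup U_{j+1},p^*)\,p
\end{equation}
for every such $G$ and every admissible $p\in X_j$ with $\|p-p^*\|_A\le\rho_j$. Let $\theta$ be the value of $s$ on $G$.

\emph{The case $j=J$.} Here $U_{j+1}$ is empty and $|\theta|\le a_J$. Repeat the loop $\Lambda(G,-\theta)$. By Lemma~\ref{lem:loop}, the $G$-evolution converges to $p^+$. Its norm is at most $\|p^+\|_A+\|p-p^+\|_A\le3\rho_j$. Lemma~\ref{lem:elastic} gives~\eqref{eq:goal}.

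\emph{The step from $j+1$ to $j$.} Take $s'$ and $q$ from Lemma~\ref{lem:focus}, and put $\hat p=p^*+q$. Then $\|q\|_A\le\rho_{j+1}=\rho_j/8$. The residual of $\hat p$ vanishes on $G\cup U_{j+2}$ and agrees with that of $q$ on $U_{j+1}$. Hence, for every state $\tilde p$,
\begin{equation}\label{eq:two}
\Pi(G\cup U_{j+2},\hat p)\,\tilde p=\Pi(G\cup U_{j+2},0)\,\tilde p,\qquad
\Pi(U_{j+1},\hat p)\,\tilde p=\Pi(U_{j+1},0)\,\tilde p+q .
\end{equation}
We show that both states can be reached from any admissible $\tilde p\in X_j$ with $\|\tilde p\|_A\le3\rho_j$.

For the first state, this is~\eqref{eq:relax}. For the second, we use~\eqref{eq:relax} to reach $\Pi(U_{j+1},0)\tilde p$. This state has norm at most $3\rho_j$, and its residual vanishes on $U_{j+1}$. The increment of a $U_{j+1}$-evolution started there is thus exactly the $U_{j+1}$-evolution started from $0$. By the induction hypothesis, $0\leadsto_{j+1}q$. Along the corresponding programs, the total state has norm at most $3\rho_j+4\rho_{j+1}+\zeta\le4\rho_j$ for small $\zeta$. By Lemma~\ref{lem:elastic} with $I=U_{j+1}$, these trajectories are $U_j$-evolutions. So the second state is reached as well.

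Now start from $p$ and alternate the two projections~\eqref{eq:two}. Both $\|p-\hat p\|_A$ and $\|\hat p\|_A$ are at most $\frac98\rho_j$, so all iterates have norm at most $3\rho_j$. They converge to
\[
\Pi(G\cup U_{j+1},\hat p)\,p=p^++q .
\]
Thus $p\leadsto_jp^++q$. The residual of $p^+$ vanishes on $U_{j+1}$, and $q$ is supported there. Hence $\Pi(U_{j+1},0)(p^++q)=p^+$. One more application of~\eqref{eq:relax} proves~\eqref{eq:goal}.
\end{proof}

\end{document}
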